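# UNIFORMLY MINIMUM-VARIANCE RLOO WITH PAIRWISE-INDEPENDENT ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rollout group must be drawn before its rewards are known. The existing variance guarantee for pairwise-independent RLOO needs a scalar binary model whose success set is aligned with the sampling strata, and even there the sampler can lose to iid. We construct a pairwise-independent sampler that reads only the policy. For a categorical softmax policy with all probabilities at most $1/(G+1)$, where $G$ is the group size, it minimizes the total gradient variance for every real reward at once. The minimum is over all samplers that keep RLOO unbiased, including those that know the reward. The threshold $1/(G+1)$ is sharp, and beyond it we bound the gap to the best pairwise-independent sampler. We also solve the scalar model for every success probability. One group law has both maximal coverage and minimal variance, and that variance is at most $1/(4G^2)$.

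## 1 INTRODUCTION

RLOO estimates a policy gradient by comparing each response with the rest of its group (Williams, 1992; Ahmadian et al., 2024). Its mean is unchanged when the responses are only pairwise independent, but its variance can change. This raises a design question: which joint law is best, and can it be chosen without knowing the reward?

HO-RLOO (Anonymous, 2027) gives the closest result. It sends $G$ rollouts either to distinct probability strata or to one shared stratum. Its main theorem concerns a Bernoulli policy with success probability $p=m/G$ whose success set consists of whole strata. With $v=p(1-p)$, the variance is $v^2/(G-1)$, which beats iid exactly when $v<(G-1)/(5G-6)$. Coverage is maximal at $p=1/G$. That theorem gives no lower bound on variance, and it does not cover unaligned rewards or vector gradients.

For the full logit gradient, the design question has an answer that does not depend on the reward. The variance is a term fixed by unbiasedness plus a nonnegative penalty for repeated outcomes. The penalty vanishes for every reward exactly when the outcomes in the group are all equal or all distinct. What remains is to build pairwise-independent groups of this form when the outcomes have unequal probabilities.

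We give such a sampler (Section 4) and prove that it is optimal for all rewards up to a sharp threshold, with an additive guarantee for every policy (Section 5.1). We then determine the exact optimum in the Bernoulli model, where it improves the variance rate from $1/G$ to $1/G^2$ (Section 5.2). Section 5.3 treats reweighted estimators and autoregressive continuations, and Section 6 evaluates the formulas.

## 2 RELATED WORK

**Coupled gradient estimators.** Sampling without replacement (Kool et al., 2020) and CARMS (Dimitriev & Zhou, 2021) make samples dependent and then change the estimator to remove bias. Li et al. (2026) describe a pairwise correction for quasi-Monte Carlo rollouts. The pairwise form of RLOO appears in Dimitriev & Zhou (2021) and Zhou et al. (2026). We take the constraint of pairwise independence, and the mixture of shared and distinct branches, from Anonymous (2027). Our contribution is the variance optimum, its attainment for all rewards by one sampler, and the threshold for that attainment.

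**Bounds under pairwise independence.** Boros & Prékopa (1989) bound the tails of a count from its first two moments. Ramachandra & Natarajan (2022) find the largest probability of a union of pairwise-independent events. The maximal coverage values below are therefore known. We show that they can be reached together with minimal variance.

**Sampling designs and decompositions.** Our rounding step uses pivotal sampling (Deville & Tillé, 1998; Srinivasan, 2001), its variance bound (Chauvet & Ruiz-Gazen, 2017), and the boundary move of the cube method (Deville & Tillé, 2004). We prove the rounding lemma as a tool and claim no priority for it. For rational probabilities, our distinct branch amounts to a fractional clique decomposition of a complete multipartite graph. The general theorem of Montgomery (2019), whose proof also passes from larger cliques to smaller ones, gives existence for $G\ge4$ and probabilities at most $1/(100G)$. For general graphs, the analogue of our threshold is false (Delcourt et al., 2025).

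## 3 THE DESIGN PROBLEM

Fix a prompt and a group size $G\ge3$. The policy is $p=\operatorname{softmax}(\theta)$ on $K$ outcomes, with score $s(y)=e_y-p$. For a reward $R\in\mathbb R^K$, put

$$r_y=R_y-\sum_zp_zR_z,\qquad \sigma^2=\sum_yp_yr_y^2,\qquad g_y=p_yr_y,\qquad \kappa=\sum_yp_y^2 .$$

Thus $g$ is the gradient of the expected reward. Write $p_{\max}=\max_yp_y$. We call $R=e_y$ a *single-answer reward*. For a binary reward, *coverage* is the probability that the group contains a success.

**The estimator.** Lane $i$ of the group holds outcome $\tau_i$. Let $N_y$ count the lanes holding $y$, and let $\bar R$ be the mean reward of the group. Raw RLOO is

$$\widehat g=\frac1G\sum_i\Big(R_{\tau_i}-\frac1{G-1}\sum_{j\ne i}R_{\tau_j}\Big)s(\tau_i),\qquad\text{so}\qquad \widehat g_y=\frac{N_y(R_y-\bar R)}{G-1}.\tag{1}$$

**Competing samplers.** Let $\mathcal Q_2(p)$ be the set of group laws in which any two lanes have law $p\otimes p$. Each of them satisfies $\mathbb E\widehat g=g$, because $\mathbb E[R_{\tau_j}s(\tau_i)]=0$ for $i\ne j$. We compare unbiased laws by their total variance

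$$V(Q,R)=\mathbb E_Q\|\widehat g-g\|^2 .$$

## 4 CONSTRUCTING ROLLOUTS WITHOUT PARTIAL COLLISIONS

Equal strata can cut through an outcome, so lanes in different strata may still collide. We instead draw the lanes from a random set of candidates that is always large enough.

**Slots and candidates.** Put $M=G+1$. Give outcome $y$ a total of $\lfloor Mp_y\rfloor$ *slots* of weight one. If $Mp_y$ is not an integer, add one slot whose weight is its fractional part. The slot weights $q_1,\dots,q_L$ sum to $M$, and $L\le K+M$. When $p_{\max}\le1/M$, each outcome has exactly one slot.

Lemma 8 (Appendix A.1) provides a random set $S$ of slots with

$$\mathbb P(a\in S)=q_a,\qquad \mathbb P(a,b\in S)=q_aq_b\quad(a\ne b),\qquad |S|\ge G\ \text{ always}.\tag{2}$$

**Algorithm 1** One group from the slot sampler $Q^\star$

1. With probability $\lambda=\sum_aq_a^2/M^2$, choose a slot with probability proportional to $q_a^2$ and give it to every lane.
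2. Otherwise, draw $S$ as in Equation 2 and accept it with probability $|S|(|S|-1)/[L(L-1)]$, repeating until acceptance. Give the lanes a uniformly random ordered $G$-tuple of distinct slots of $S$.
3. Return the outcome that owns each lane's slot.

**Proposition 1** (Pair law). *For every policy, $Q^\star\in\mathcal Q_2(p)$. It can be sampled exactly in $O(L^6/G^2)$ expected real-arithmetic operations. If $p_{\max}\le1/(G+1)$, its outcomes are almost surely all equal or all distinct.*

**Autoregressive responses.** The outcomes may be first tokens, or any $K$ prefixes such that each response extends exactly one of them. If the lanes continue independently from their prefixes, complete responses are pairwise independent. Raw RLOO is then unbiased under any parameterization.

## 5 OPTIMALITY ANALYSIS

### 5.1 Variance mechanism and uniform optimality

Equation 1 gives $\langle\widehat g,R\rangle=\sum_yN_y(R_y-\bar R)^2/(G-1)$. Splitting $N_y^2=N_y+N_y(N_y-1)$ therefore yields

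$$\|\widehat g\|^2=\frac{\langle\widehat g,R\rangle}{G-1}+\Delta_R,\qquad \Delta_R=\frac1{(G-1)^2}\sum_yN_y(N_y-1)(R_y-\bar R)^2 .\tag{3}$$

Unbiasedness fixes the mean of the first term, so a sampler can affect only $\Delta_R$.

**Theorem 2** (One sampler is optimal for every reward). *Let $G\ge3$ and define*

$$V_\star(R)=\frac{\sigma^2}{G-1}-\|g\|^2 .$$

*(i) For every policy and reward, each group law $Q$ with $\mathbb E_Q\widehat g=g$ satisfies $V(Q,R)\ge V_\star(R)$. The law may depend on $R$ and need not be pairwise independent.*

*(ii) If $p_{\max}\le1/(G+1)$, then for every $R\in\mathbb R^K$,*

$$V(Q^\star,R)=V_\star(R)=V(\mathrm{iid},R)-\frac{G-2}{G(G-1)}\Big[(G-2)\|g\|^2+\kappa\sigma^2\Big].\tag{4}$$

*The gain over iid is strict for every nonconstant reward. For each single-answer reward $e_y$, $Q^\star$ also has the largest coverage in $\mathcal Q_2(p)$, namely $Gp_y-(G-1)p_y^2$.*

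*(iii) For every $c>1/(G+1)$, there is a policy with $p_{\max}\le c$ for which no law minimizes $V(\cdot,R)$ over $\mathcal Q_2(p)$ for all single-answer rewards at once.*

Larger probabilities can therefore rule out a common minimizer. The same sampler still has a guarantee for them. Let $\varphi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$.

**Theorem 3** (Arbitrary policies). *For every policy, every reward and every $G\ge3$,*

$$V(Q^\star,R)\le\frac1{M^2}\sum_y\varphi(Mp_y)r_y^2+\frac{2\sigma^2}{G^2-1}+\frac{10p_{\max}\sigma^2}{G-1},\tag{5}$$

$$V(Q^\star,R)-\min_{Q\in\mathcal Q_2(p)}V(Q,R)\le\Big(10p_{\max}+\frac{4+\sqrt G}{G-1}\Big)\frac{\sigma^2}{G-1}.\tag{6}$$

*For comparison, $V(\mathrm{iid},R)\ge(1-3p_{\max})\sigma^2/(G-1)$.*

Suppose $p_{\max}\to0$ and $G\to\infty$, at any relative rates. Then the gap in Equation 6 is a vanishing fraction of the iid variance, uniformly over rewards. Appendices A.3–A.5 prove both theorems.

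### 5.2 The Bernoulli model without alignment

Now let $p\in(0,1)$ be a scalar success probability, with logit score $R-p$ as in Anonymous (2027). A group with $N$ successes gives $\widehat g=z_N$, where

$$z_j=\frac{j(G-j)}{G(G-1)} .$$

Put $v=p(1-p)$. The values $z_0<\dots<z_{\lfloor G/2\rfloor}$ start at zero and end above $1/4$. Hence a unique $a<\lfloor G/2\rfloor$ satisfies $z_a\le v<z_{a+1}$.

**Theorem 4** (Exact scalar optimum). *For every $G\ge3$ and $p\in(0,1)$, the least variance among pairwise-independent groups is*

$$(v-z_a)(z_{a+1}-v)\le\frac1{4G^2}.\tag{7}$$

*A single law attains it while also minimizing $\mathbb E\psi(\widehat g)$ for every convex $\psi$ and reaching the maximal values*

$$\mathbb P(N>0)=\min\{1,\,Gp-(G-1)p^2\},\qquad \mathbb P(0<N<G)=\min\{1,\,Gv\}.$$

*Its variance is strictly below that of iid for all $p$ when $G\ge4$. At $p=m/G$, it equals that of aligned HO-RLOO for $m\in\{1,G-1\}$ and is strictly smaller for $2\le m\le G-2$.*

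For fixed $p\ne1/2$, both iid and aligned HO-RLOO have variance of order $1/G$. Equation 7 thus gains a factor of order at least $G$, and it has no reversed regime. Appendix A.6 gives the law explicitly.

### 5.3 Reweighting and random continuations

Pair corrections such as CARMS enlarge the class of estimators to

$$\widetilde g=\sum_{i<j}w_{ij}(R_{\tau_i}-R_{\tau_j})\big(s(\tau_i)-s(\tau_j)\big),\tag{8}$$

where the joint law of outcomes and weights does not depend on $R$.

**Proposition 5** (Pair-reweighted estimators). *Let $p_{\max}\le1/(G+1)$. Use only the distinct branch of Algorithm 1 and return $(1-\kappa)\widehat g$. This estimator is unbiased and has total variance $(1-\kappa)\sigma^2/(G-1)-\|g\|^2$. Among estimators of the form in Equation 8 that are unbiased for every reward, it minimizes the average variance over the $K$ single-answer rewards.*

When the outcomes are prefixes, the reward also depends on the continuation. This costs little.

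**Proposition 6** (Arbitrary terminal rewards). *Let the outcomes be prefixes with $p_{\max}\le1/(G+1)$, continued independently, and let the terminal reward be square-integrable. Consider the RLOO gradient in the prefix logits, with the continuation laws held fixed. Its total variance under $Q^\star$ is at most $(G+1)/(G-1)$ times that under any prefix law in $\mathcal Q_2(p)$.*

## 6 EXACT COMPARISONS

**Scalar model.** Table 1 compares Equation 7 with the two variance formulas of Anonymous (2027).

Table 1: **Scalar RLOO variance at $G=16$,** multiplied by $10^3$.

| $p$ | iid | Aligned HO-RLOO | Theorem 4 |
|---|---|---|---|
| 1/16 | 2.832 | 0.229 | 0.229 |
| 1/8 | 3.945 | 0.798 | 0.342 |
| 1/4 | 3.223 | 2.344 | 0.313 |
| 3/8 | 1.373 | 3.662 | 0.081 |
| 1/2 | 0.521 | 4.167 | 0 |

**Unequal probabilities.** Take $G=16$, with nine rewarded outcomes of probability $1/17$ and nine unrewarded outcomes of probability $8/153$. Equation 4 gives total variance $0.01489$ for iid and $0.00282$ for $Q^\star$.

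**Scope.** The vector results concern total variance in logit coordinates. They do not assert optimality in each direction, or for networks with shared parameters. When $p_{\max}\ll1/G$, Theorem 2 shows that iid is already nearly optimal. The sampler is polynomial in $K$, so it applies to an enumerated set of outcomes or prefixes. We report no training experiments.

## 7 CONCLUSION

For softmax policies with probabilities at most $1/(G+1)$, knowing the reward cannot help in choosing an unbiased RLOO sampler. One pairwise-independent law has the least total variance for every reward, and no larger threshold has this property. In the Bernoulli model, minimal variance and maximal coverage are compatible at every success probability. Faster sampling and optimality under shared parameters remain open.

## A COMPLETE PROOFS

We first build the candidate set and verify the pair law. We then prove uniform optimality, its sharpness, and the bounds for arbitrary policies. The scalar model and the two extensions come last.

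### A.1 Constructing the candidate set

The first lemma is the known variance bound for pivotal sampling (Chauvet & Ruiz-Gazen, 2017). We include a short proof.

**Lemma 7** (Pivotal sampling). *Let $\pi\in[0,1]^I$ have integer sum $n$. There is a random $n$-element set $D\subseteq I$ with $\mathbb P(i\in D)=\pi_i$ and*

$$\operatorname{Var}\Big(\sum_{i\in D}u_i\Big)\le\sum_i\pi_iu_i^2\qquad\text{for all }u\in\mathbb R^I .$$

*It can be sampled, and its pair probabilities computed, in $O(|I|^2)$ operations.*

*Proof.* Induct on $|I|$. Coordinates equal to zero or one are deterministic and can be removed. If any coordinates remain, there are at least two, say $i$ and $j$. Put $t=\pi_i+\pi_j$. We replace $i,j$ by one item $c$ and sample the smaller problem.

If $t\le1$, set $\pi_c=t$. When $c$ is selected, take $i$ with probability $\alpha=\pi_i/t$ and otherwise take $j$. Put $\beta=1-\alpha$ and $u_c=\alpha u_i+\beta u_j$. By the law of total variance, this step adds $t\alpha\beta(u_i-u_j)^2$ to the variance of the smaller problem. The induction closes because

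$$\pi_iu_i^2+\pi_ju_j^2=tu_c^2+t\alpha\beta(u_i-u_j)^2 .$$

If $t>1$, set $\pi_c=t-1$. When $c$ is selected, take both items. When it is not, take $i$ with probability $\alpha=(1-\pi_j)/(2-t)$ and otherwise take $j$. Put $\beta=1-\alpha$ and $u_c=\beta u_i+\alpha u_j$. The added variance is $(2-t)\alpha\beta(u_i-u_j)^2$, and

$$\pi_iu_i^2+\pi_ju_j^2=(t-1)(u_i^2+u_j^2)+(2-t)(\alpha u_i^2+\beta u_j^2)\ge(t-1)u_c^2+(2-t)\alpha\beta(u_i-u_j)^2 .$$

Both cases give the required size and marginals. Given the smaller sample, the probabilities of taking $i$, $j$, or both are affine in the indicator of $c$. Each step therefore updates the pair probabilities in $O(|I|)$ operations. □

**Lemma 8** (Rounding). *Let $q\in[0,1]^L$ have integer sum $m$. There are pairwise-independent $X_i\sim\operatorname{Bernoulli}(q_i)$ with $\sum_iX_i\ge m-1$ almost surely. They can be sampled in $O(L^4)$ operations.*

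*Proof.* Induct on the number of fractional coordinates. After removing deterministic coordinates and adjusting $m$, we may assume $q\in(0,1)^L$. If $m\le1$, independent variables suffice. Let $m\ge2$.

*Step 1: a law with the right marginals and size.* The continuous function $\sum_i(q_i-\varepsilon)_+-(1-\varepsilon)(m-1)$ equals one at $\varepsilon=0$ and is negative at $\varepsilon=\max_iq_i$. Fix a zero $\varepsilon$ between these points. Put

$$I=\{i:q_i>\varepsilon\},\qquad J=I^c,\qquad \pi_i=\frac{1-q_i}{1-\varepsilon}\in(0,1)\quad(i\in I).$$

The set $I$ is nonempty, so $n:=\sum_{i\in I}\pi_i=|I|-(m-1)$ is a positive integer.

Draw $U$ uniformly from $[0,1)$. If $U<\varepsilon$, set $Y_i=\mathbf 1\{U<q_i\}$ for all $i$. Otherwise let $Y$ be the indicator vector of $I\setminus D$, with $D$ drawn independently by Lemma 7. Then $\mathbb EY=q$. With $T_J=\sum_{j\in J}Y_j$, the surplus is

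$$Z:=\sum_iY_i-(m-1)=(n+T_J)\mathbf 1\{U<\varepsilon\}\ge0,\qquad \mathbb EZ=1 .$$

*Step 2: its covariance.* Let $C=\operatorname{Cov}(Y)$ and $\Lambda=\operatorname{diag}(C\mathbf 1)-C$. We claim that $\Lambda$ is positive semidefinite.

For $i\in I$, we have $Y_i=1$ whenever $Z>0$. For $j\in J$, the event $Y_j=1$ forces $U<\varepsilon$. Since $(C\mathbf 1)_i=\operatorname{Cov}(Y_i,Z)$, it follows that

$$(C\mathbf 1)_i=1-q_i\quad(i\in I),\qquad (C\mathbf 1)_j=(n-1)q_j+\mathbb E[Y_jT_J]\ge\mathbb E[Y_jT_J]\quad(j\in J).$$

Because $\Lambda\mathbf 1=0$, it suffices to test vectors $u$ with $\sum_{i\in I}\pi_iu_i=0$. For these, Lemma 7 and Cauchy–Schwarz give

$$\begin{aligned}u^\top Cu&\le\mathbb E\Big(\langle u,Y\rangle-\sum_{i\in I}u_i\Big)^2=(1-\varepsilon)\,\mathbb E\Big(\sum_{i\in D}u_i\Big)^2+\mathbb E\Big(\sum_{j\in J}u_jY_j\Big)^2\\&\le\sum_{i\in I}(1-q_i)u_i^2+\sum_{j\in J}\mathbb E[Y_jT_J]\,u_j^2\le\sum_i(C\mathbf 1)_iu_i^2 .\end{aligned}$$

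This proves the claim.

*Step 3: cancelling the covariance.* By Cholesky factorization, write $\Lambda=\sum_\ell b_\ell b_\ell^\top$ with at most $L$ nonzero vectors. Each $b_\ell$ has coordinate sum zero, since $\mathbf 1^\top\Lambda\mathbf 1=0$.

The line through $q$ in direction $b_\ell$ leaves the cube at $q+\alpha_\ell b_\ell$ and $q-\beta_\ell b_\ell$, where $\alpha_\ell,\beta_\ell>0$. Choose these points with probabilities proportional to $\beta_\ell$ and $\alpha_\ell$, respectively. The chosen point has mean $q$, covariance $\alpha_\ell\beta_\ell b_\ell b_\ell^\top$, sum $m$, and fewer fractional coordinates. Apply the induction hypothesis to it and call the result $X^{(\ell)}$. This vector has mean $q$ and sum at least $m-1$. Off the diagonal, its covariance equals $\alpha_\ell\beta_\ell b_\ell b_\ell^\top$.

Finally, mix $Y$ with weight $1$ and each $X^{(\ell)}$ with weight $1/(\alpha_\ell\beta_\ell)$, and normalize. All components have mean $q$. For $i\ne j$, the covariance of the mixture is therefore proportional to $C_{ij}+\Lambda_{ij}=0$. Uncorrelated Bernoulli variables are independent.

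A draw follows only one component. It visits at most $L$ levels, each costing $O(L^3)$ operations. □

Taking $m=M$ and $S=\{a:X_a=1\}$ gives Equation 2.

### A.2 The pair law

*Proof of Proposition 1.* Let $\mu$ be the law of $S$ before the acceptance test. Equation 2 gives $\mathbb E_\mu[|S|(|S|-1)]=M^2(1-\lambda)$. The probability of entering the distinct branch and accepting a given set $S$ is thus $\mu(S)|S|(|S|-1)/M^2$. For two fixed lanes and slots $a\ne b$,

$$\mathbb P(S\text{ is accepted and the lanes hold }a,b)=\frac{\mu(S)\mathbf 1\{a,b\in S\}}{M^2}.\tag{9}$$

Summing over $S$ gives $q_aq_b/M^2$. Both lanes hold $a$ only in the shared branch, which contributes $q_a^2/M^2$. Hence the slots of the two lanes are independent with law $q/M$, and their outcomes are independent with law $p$.

Since $\sum_aq_a^2\le M$, the acceptance probability is at least $M(M-1)/[L(L-1)]$. Lemma 8 then gives the running time. When each outcome has one slot, distinct slots give distinct outcomes. □

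### A.3 Uniform optimality

*Proof of Theorem 2(i) and (ii).* We have $\langle g,R\rangle=\sigma^2$. For any law with $\mathbb E_Q\widehat g=g$, Equation 3 gives

$$V(Q,R)=V_\star(R)+\mathbb E_Q\Delta_R .\tag{10}$$

This proves (i). If all outcomes are distinct, every $N_y(N_y-1)$ is zero. If all equal $y$, then $R_y=\bar R$. Proposition 1 therefore gives $V(Q^\star,R)=V_\star(R)$.

Under iid sampling, condition on two specified lanes holding $y$. Then $G(R_y-\bar R)$ is a sum of $G-2$ independent terms with mean $r_y$ and variance $\sigma^2$. Summing over ordered pairs of lanes gives, for every policy,

$$\mathbb E_{\mathrm{iid}}\Delta_R=\frac1{G(G-1)}\sum_yp_y^2\big[(G-2)^2r_y^2+(G-2)\sigma^2\big].\tag{11}$$

This proves Equation 4.

For coverage we use the classical inequality

$$\mathbf 1\{N>0\}\le N-\frac{N(N-1)}G\qquad(N=0,\dots,G).\tag{12}$$

With $N=N_y$, its right side has mean $Gp_y-(G-1)p_y^2$ under every law in $\mathcal Q_2(p)$. Equality holds for $N\in\{0,1,G\}$, and these are the only values of $N_y$ under $Q^\star$. □

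### A.4 Sharpness of the threshold

*Proof of Theorem 2(iii).* Take $K=M=G+1\ge4$ and, for small $\eta>0$,

$$p=\frac1M(1+\eta,\,1-\eta,\,1+\eta,\,1-\eta,\,1,\dots,1).$$

We show that the bound $V_\star(e_y)$ can be attained for each $y$, but not by a common law.

*Each bound is attainable.* Fix $y$. We add three exchangeable measures on groups.

The first puts mass $p_y^2$ on the group $(y,\dots,y)$. The second, for each $z\ne y$, spreads mass

$$w_z=Gp_y\big(1-p_y-(G-1)p_z\big)$$

uniformly over the orderings of the $G$ outcomes other than $z$. At $\eta=0$ we have $w_z=G/M^2$, so these masses are positive for small $\eta$. Their sum is $w=Gp_y(1-p_y)$, and $w-w_z=G(G-1)p_yp_z$. The first two measures therefore give the correct probability to every ordered pair that involves $y$.

The third measure must live on groups that avoid $y$ and have pair marginal

$$B_{zz'}=p_zp_{z'}-\mathbf 1\{z\ne z'\}\frac{w-w_z-w_{z'}}{G(G-1)}\qquad(z,z'\ne y).$$

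The pair marginals of finite exchangeable measures on such groups form a convex cone, with one generator for each vector of counts. Constant groups, together with groups having one exceptional lane, show that the generators span all symmetric matrices. Uniform iid sampling expresses the all-ones matrix as a strictly positive combination of all the generators. That matrix is therefore in the interior of the cone.

At $\eta=0$,

$$B=\frac{\mathbf 1\mathbf 1^\top+(G-2)\mathrm{Id}}{(G-1)M^2}.$$

The identity lies in the cone, by constant groups, so this $B$ is interior. Hence the third measure exists for all small $\eta$.

The sum of the three measures has pair marginal $p\otimes p$, so it is a probability law in $\mathcal Q_2(p)$. Each of its groups has distinct outcomes or constant reward under $e_y$. Thus $\Delta_{e_y}=0$ and the bound is attained. Choose $\eta$ small enough that this holds for every $y$ and that $p_{\max}\le c$.

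*No law attains all the bounds.* By Equation 10, a common minimizer has $\Delta_{e_y}=0$ almost surely for every $y$. This rules out $2\le N_y\le G-1$, so its groups are all equal or all distinct. A distinct group omits exactly one outcome. Let $\omega_y$ be the probability of a distinct group omitting $y$, and put $\omega=\sum_y\omega_y$. For $y\ne z$,

$$G(G-1)p_yp_z=\mathbb E[N_yN_z]=\omega-\omega_y-\omega_z .$$

It follows that $p_1p_3+p_2p_4-p_1p_4-p_2p_3=0$. But this expression equals $4\eta^2/M^2$, a contradiction. □

### A.5 Arbitrary policies

*Proof of Theorem 3.* We use $\|g\|^2\le p_{\max}\sigma^2$ and $\kappa\le p_{\max}$ throughout.

*Upper bound.* Give each slot the reward of its owner. Let $N_a$ count the lanes holding slot $a$, and put $\gamma_a=N_a(R_a-\bar R)/(G-1)$. Then $\widehat g_y=\sum_{a\in y}\gamma_a$, where the sum runs over the slots of $y$. The slots in a group are all equal or all distinct. Applying Equation 3 to slots gives $\mathbb E\sum_a\gamma_a^2=\sigma^2/(G-1)$. Hence

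$$V(Q^\star,R)=\frac{\sigma^2}{G-1}-\|g\|^2+\sum_y\Gamma_y,\qquad \Gamma_y=\sum_{a\ne b\in y}\mathbb E\gamma_a\gamma_b ,\tag{13}$$

where the last sum is over ordered pairs.

Fix $y$, and put $d_c=R_y-R_c$, $F=\sum_{c\in S}d_c$ and $H=\sum_{c\in S}d_c^2$. Condition on $S$ and on two specified lanes holding distinct slots $a,b$ of $y$. Then $G(R_y-\bar R)$ is the sum of $d_c$ over $n=G-2$ slots drawn without replacement from the other $t=|S|-2\ge n$ slots. Since $d_a=d_b=0$, its second moment for $t\ge2$ is

$$\frac{n(n-1)}{t(t-1)}F^2+\frac{n(t-n)}{t(t-1)}H\le F^2+\frac H2 .$$

For $t=1$ the sum equals $F$, so the bound still holds. Let $P$ be the number of ordered pairs of distinct slots of $y$ in $S$. Equation 9, summed over the $G(G-1)$ ordered pairs of lanes, gives

$$\Gamma_y\le\frac{\mathbb E_\mu[P(F^2+H/2)]}{G(G-1)M^2}.$$

Write $k=\lfloor Mp_y\rfloor$. Let $X$ indicate that the fractional slot of $y$ lies in $S$, with $X=0$ if there is no such slot. Then $P=k(k-1)+2kX$, and so

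$$P\le2M^2p_y^2,\qquad \mathbb E_\mu P=M^2p_y^2-Mp_y+\varphi(Mp_y)\le M^2p_y^2 .$$

Both $F$ and $H$ are linear in the indicators of slots of other outcomes. By pairwise independence they are uncorrelated with $P$, and

$$\mathbb E_\mu F=Mr_y,\qquad \operatorname{Var}_\mu F\le\mathbb E_\mu H=M(r_y^2+\sigma^2).$$

Expanding $F$ about its mean gives $\mathbb E_\mu[PF^2]\le M^2r_y^2\,\mathbb E_\mu P+2M^2p_y^2\operatorname{Var}_\mu F$. Therefore

$$\Gamma_y\le\frac{r_y^2\,\mathbb E_\mu P+\frac52Mp_y^2(r_y^2+\sigma^2)}{G(G-1)}\le\frac{r_y^2\,\mathbb E_\mu P}{M^2}+\frac{(3G+1)p_y^2r_y^2+\frac52Mp_y^2(r_y^2+\sigma^2)}{G(G-1)},$$

where we used $M^2=G(G-1)+3G+1$. Summing over $y$ gives

$$\sum_y\Gamma_y\le\|g\|^2-\frac{\sigma^2}M+\frac1{M^2}\sum_y\varphi(Mp_y)r_y^2+\frac{(8G+6)p_{\max}\sigma^2}{G(G-1)} .$$

Since $8G+6\le10G$, substitution into Equation 13 proves Equation 5.

*Lower bound.* Let $Q\in\mathcal Q_2(p)$ and $\xi=G^{-1}\sum_ir_{\tau_i}$, so that $\mathbb E\xi^2=\sigma^2/G$. Fix $y$, and put $x=(G-1)\widehat g_y=N_y(r_y-\xi)$ and $j=\lfloor(G-1)p_y\rfloor$. We claim that

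$$(x-jr_y)\big(x-(j+1)r_y\big)\ge-|r_y|N_y|\xi| .\tag{14}$$

The left side is negative only when $x$ lies strictly between $jr_y$ and $(j+1)r_y$. In that case its magnitude is at most $|r_y|$ times the distance from $x$ to $r_y\mathbb Z$. That distance is at most $|x-N_yr_y|=N_y|\xi|$, which proves the claim.

Since $\mathbb Ex=(G-1)p_yr_y$, the left side of Equation 14 has mean $\operatorname{Var}x-\varphi((G-1)p_y)r_y^2$. By Cauchy–Schwarz,

$$\sum_y\mathbb E\big[|r_y|N_y|\xi|\big]=\sum_i\mathbb E|r_{\tau_i}\xi|\le\sqrt G\,\sigma^2 .$$

Hence

$$V(Q,R)\ge\frac{\sum_y\varphi((G-1)p_y)r_y^2-\sqrt G\,\sigma^2}{(G-1)^2}.\tag{15}$$

The function $\varphi$ is 1-Lipschitz, so $\varphi(Mp_y)\le\varphi((G-1)p_y)+2p_y$. Also $M^2$ and $G^2-1$ are both at least $(G-1)^2$. Subtracting Equation 15 from Equation 5 now proves Equation 6.

*The iid comparison.* Equations 10 and 11 give

$$V(\mathrm{iid},R)\ge\frac{\sigma^2}{G-1}-\frac{(3G-4)\|g\|^2}{G(G-1)}\ge\frac{(1-3p_{\max})\sigma^2}{G-1}.\qquad\square$$

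### A.6 The scalar optimum

*Proof of Theorem 4.* Pairwise independence implies

$$\mathbb EN=Gp,\qquad \mathbb Ez_N=v .\tag{16}$$

Conversely, take any count with these moments and place its successes uniformly among the lanes. Then $\mathbb P(R_i=1)=p$ and $\mathbb P(R_i=1,R_j=0)=v$, so the lanes are pairwise independent.

*Bounds.* No value of $z_N$ lies strictly between $z_a$ and $z_{a+1}$. Outside that interval, a convex $\psi$ is at least the affine function that agrees with it at the two endpoints. Hence any feasible law with $z_N\in\{z_a,z_{a+1}\}$ minimizes $\mathbb E\psi(z_N)$. In particular,

$$\operatorname{Var}z_N=(v-z_a)(z_{a+1}-v)+\mathbb E\big[(z_N-z_a)(z_N-z_{a+1})\big].$$

The last term is nonnegative and vanishes exactly for such laws. The inequality in Equation 7 follows from $z_{a+1}-z_a\le1/G$. Equation 12 bounds coverage, and $\mathbf 1\{0<N<G\}\le Gz_N$ bounds the mixed-group probability.

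It remains to attain all these bounds together. Since $z_1=1/G$, we have $a=0$ exactly when $Gv<1$.

*Case 1: $Gv\ge1$.* Choose a random $B\in\{a,a+1\}$ with $\mathbb Ez_B=v$. Let $\zeta$ be the piecewise-linear interpolation of $z_j$ on $[0,\lfloor G/2\rfloor]$. It is concave and strictly increasing. For $N'\sim\operatorname{Binomial}(G,p)$ and $B'=\min\{N',G-N'\}$, Jensen's inequality gives

$$\zeta(\mathbb EB)=v=\mathbb E\zeta(B')\le\zeta(\mathbb EB').$$

Thus $\mathbb EB\le\mathbb EB'\le\min\{Gp,G-Gp\}$. We can therefore choose between $N=B$ and $N=G-B$ with an independent coin so that $\mathbb EN=Gp$. Then $z_N=z_B$, and $0<N<G$ because $a\ge1$.

*Case 2: $Gv<1$ and $p\le1/(G-1)$.* Set

$$\mathbb P(N=1)=Gv,\qquad \mathbb P(N=G)=p^2,\qquad \mathbb P(N=0)=(1-p)\big(1-(G-1)p\big).$$

These probabilities are nonnegative, sum to one, and satisfy Equation 16. Coverage is $Gp-(G-1)p^2$, and the mixed-group probability is $Gv$.

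*Case 3: $Gv<1$ and $p>1/(G-1)$.* Put mass $1-Gv$ at $N=G$, and divide mass $Gv$ between $N=1$ and $N=G-1$. Then $\mathbb Ez_N=v$. As the division varies, $\mathbb EN/G$ ranges over $[1-(G-1)v,\,1-v]$. This interval contains $p$, because $v\le1-p\le(G-1)v$. Choose the division with $\mathbb EN=Gp$. Coverage is one, and the mixed-group probability is $Gv$.

In all three cases $z_N\in\{z_a,z_{a+1}\}$, so every bound is attained.

*Strictness.* For $G\ge4$, iid sampling gives positive probability to the three values $z_0<z_1<z_2$, so it is not optimal. Aligned HO-RLOO takes exactly the values $z_0$ and $z_{\min\{m,G-m\}}$. These are adjacent precisely when $m\in\{1,G-1\}$. □

### A.7 Reweighting and continuations

*Proof of Proposition 5.* Here $\lambda=\kappa$, and $\widehat g=0$ in the shared branch. Conditional on the distinct branch, $\widehat g$ therefore has mean $g/(1-\kappa)$ and mean squared norm $\sigma^2/[(G-1)(1-\kappa)]$. Scaling by $1-\kappa$ gives the stated mean and variance.

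An estimator of the form in Equation 8 equals $WR$, where

$$W=\sum_{i<j}w_{ij}(e_{\tau_i}-e_{\tau_j})(e_{\tau_i}-e_{\tau_j})^\top .$$

This matrix is symmetric and has rank at most $G-1$. Unbiasedness for every reward means $\mathbb EW=\operatorname{diag}(p)-pp^\top$, whose trace is $1-\kappa$. Cauchy–Schwarz on the eigenvalues, followed by Jensen's inequality, gives

$$\sum_y\mathbb E\|We_y\|^2=\mathbb E\operatorname{tr}(W^2)\ge\frac{\mathbb E(\operatorname{tr}W)^2}{G-1}\ge\frac{(1-\kappa)^2}{G-1}.$$

Our estimator attains this bound, because the reward variances $p_y(1-p_y)$ sum to $1-\kappa$. The squared means are the same for all unbiased estimators. □

*Proof of Proposition 6.* Let $\rho_i$ be the terminal reward of lane $i$, let $\nu_y$ be its variance given prefix $y$, and put $\bar e=G^{-1}\sum_ie_{\tau_i}$. The estimator is $(G-1)^{-1}\sum_i\rho_i(e_{\tau_i}-\bar e)$.

Condition on the prefixes. The conditional mean is Equation 1 applied to the conditional mean rewards, and $Q^\star$ minimizes its variance by Theorem 2. The remaining part of the total variance is

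$$\frac1{(G-1)^2}\sum_i\mathbb E\big[\nu_{\tau_i}\|e_{\tau_i}-\bar e\|^2\big].\tag{17}$$

Under $Q^\star$, the squared norm is zero in the shared branch and $1-1/G$ in the distinct branch. A given lane holds $y$ in the distinct branch with probability $p_y(1-p_y)$. Equation 17 thus equals $\sum_y\nu_yp_y(1-p_y)/(G-1)$.

Under any law in $\mathcal Q_2(p)$,

$$\mathbb E[e_y-\bar e\mid\tau_i=y]=\frac{G-1}G(e_y-p).$$

By Jensen's inequality, Equation 17 is then at least

$$\frac1G\sum_y\nu_yp_y(1-p_y)^2\ge\frac1{G+1}\sum_y\nu_yp_y(1-p_y).$$

Adding the two parts of the variance proves the proposition. □
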